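# The Price of Exact, Uniform and Stable Minimum Sharing in Anonymous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents connected by a fixed network must compute the minimum of their local data from any initial state. We determine how many real numbers they have to exchange. We consider synchronous anonymous broadcast laws that are continuous, uniformly in time, and whose messages settle to a constant or periodic steady state depending continuously on the data. No monotonicity or smoothness is assumed, and agents may keep any finite number of private variables. Let $r$ be the number of reals an agent broadcasts per period. In this class, exact, global and uniform convergence on all directed networks of diameter at most $D$ is possible if and only if $r\ge D$. For fixed $r<D$ and Lipschitz steady states, the least worst-case asymptotic error is of order $\kappa^{-r}$ as $\kappa\to\infty$, where $\kappa$ bounds the product of the Lipschitz constant and the gain from message noise to the estimates. A lower bound linear in $D$ also holds for undirected networks. On directed rings with at most $N$ agents, $\Theta(\log N)$ numbers are necessary and sufficient.

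## 1. Introduction

### 1.1. Problem Description, Objectives and Context

Each agent $i$ of a finite set $\mathcal N$ holds a number $M_i$ and listens to some of the other agents. In the *minimum sharing* problem, every agent must drive an estimate $x_i$ to
$$M^\star:=\min_{i\in\mathcal N}M_i. \tag{1}$$
The classical solution starts from $x_i=M_i$ and repeatedly replaces $x_i$ by the smallest estimate in its neighborhood [1]. This iteration never discards a value below $M^\star$. It therefore cannot recover from a wrong initialization or follow an increase of the minimum.

Bin and Parisini [2] asked for a law with the following properties.

1. *Global and uniform convergence*: any initial state is allowed, and the convergence time does not depend on the initial time.
2. *Stability of the steady state*, with respect to the data as well as the initial state.
3. *Scalability*: the number of variables is independent of the network.
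4. *Decentralization*: the agents need not coordinate their parameters.

Their law uses one variable and an excitation signal. Persistent excitation gives uniform but approximate convergence, while vanishing excitation gives exact but non-uniform convergence. They read this as a necessary compromise between complexity, uniformity and convergence, although their analysis concerns only their own family of laws. They also suggested adaptive designs as a next step.

We ask whether the compromise belongs to the problem itself, and what additional variables can buy. For anonymous continuous laws whose steady state varies continuously with the data, we answer both questions with matching bounds.

### 1.2. Motivating Applications

Minimum sharing with changing data arises when vehicles agree on a common admissible speed [2] and when an anonymous network tracks its own size [3]. In both cases the data may be tied or nearly tied. Ties are the source of the obstruction found here.

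The problem is also the linear program $\max\{x : x\le M_i\ \forall i\}$. A lower bound for it thus applies to every method in our class that handles distributed optimization with local constraints.

### 1.3. Related Works and State of the Art

The closest work besides [2] is that of Deplano, Franceschelli and Giua [3]. They give a one-variable approximate law and an exact law. The exact law is a cascade: given a bound $D$ on the diameter, each agent transmits the minima over its balls of radii $0,\dots,D-1$. Its equilibrium is globally asymptotically stable and continuous in the data. We know of no published proof that so many numbers, or even a growing number of them, are needed.

Exact methods with few variables per link do exist. Examples are the ADMM protocol of [4], the pointer-based maximum tracking of [5], and self-stabilizing algorithms such as [6]. They keep multipliers or pointers that record where the extremum is attained, and these jump when two data cross. Our results show that, for small messages that settle, such a discontinuity cannot be designed away.

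Olshevsky and Tsitsiklis [7] bound the speed of smooth one-variable averaging laws. As they point out, some regularity is needed in results of this kind, since one real number can otherwise encode many.

Our proof draws on three known ideas. Solutions of anonymous systems lift along graph coverings and fibrations [8, 9]. Cutting and gluing networks gives bounds, in bits, for silent stabilization and local certification [10, 11]. The Borsuk–Ulam theorem bounds the dimension of continuous encodings [12]. A related dimension bound, for representing the maximum through a sum of continuous features, appears in [13]. The main construction here is a tower of graphs in which each level adds one link to the diameter and forces one more transmitted number.

### 1.4. Contributions & Organization of the Paper

Consider laws satisfying the assumptions of Section 3, with a steady state continuous in the data, that broadcast $r$ numbers per period. We prove the following.

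(a) Exact, global and uniform convergence on all networks of diameter at most $D$ is possible if and only if $r\ge D$. In particular, the cascade of [3] is optimal in this class.

(b) For fixed $r<D$, the optimal error is $\Theta(\kappa^{-r})$, where $\kappa$ is the sensitivity to data and noise of Definition 3.

(c) Undirected networks of diameter at most $D$ require $r\ge\lfloor (D-1)/2\rfloor$ for exactness.

(d) Directed rings with at most $N$ agents require $r=\Omega(\log N)$. A new law attains this order, whereas the cascade uses $N-1$ numbers.

Section 2 gives preliminaries and Section 3 formulates the problem. The main theorem is stated in Section 4, and concluding remarks follow in Section 5. The theorem is proved in Section 6, with auxiliary proofs in the appendices.

## 2. Preliminaries

### 2.1. Notation

We write $|\cdot|$ for the maximum norm, $(s)_+:=\max\{s,0\}$, and $\Pi_{[a,b]}$ for the projection onto $[a,b]$. The symbol $\langle a_j\rangle_{j\in J}$ denotes a multiset. Time appears as a superscript.

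We use the Borsuk–Ulam theorem in the following form [14]: *a continuous odd map from the boundary of a norm ball centered at $0\in\mathbb R^{r+1}$ to $\mathbb R^r$ has a zero.*

### 2.2. Communication Networks

A *network* assigns to each of its $N$ agents a neighborhood $[i]\subset\mathcal N$ containing $i$. There is a *link* from $j$ to $i$ if $j\in[i]\setminus i$. The network has *diameter at most $D$* if every agent reaches every other by a path of at most $D$ links. It is *undirected* if the reverse of each link is a link. The *directed ring* has $\mathcal N=\mathbb Z/N\mathbb Z$ and $[i]=\{i-1,i\}$.

The proofs also use *multigraphs*, which may have loops and parallel links. A *fibration* $\pi:G\to H$ is a surjection between vertex sets with the following property. For every vertex $p$ of $G$, the links entering $p$ can be matched one-to-one with those entering $\pi(p)$, so that a link from $q$ is matched with a link from $\pi(q)$. Automorphisms and compositions of fibrations are fibrations.

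## 3. Distributed Minimum Sharing

### 3.1. Problem Formulation

We normalize the data so that $M\in[0,1]^N$. Agent $i$ has a state $z_i\in\mathbb R^n$, one fixed component of which is its estimate $x_i$. It broadcasts a message $w_i\in\mathbb R^m$. A *law* is a pair $(f,g)$ defining the system
$$w_i^t=g(t,M_i,z_i^t),\qquad z_i^{t+1}=f\Big(t,M_i,z_i^t,\big\langle w_j^t+e_{ij}^t\big\rangle_{j\in[i]\setminus i}\Big). \tag{2}$$
The disturbances $e_{ij}^t$ are zero unless stated otherwise. The same equations define a system on a multigraph, with one message for each incoming link.

The dimension $n$ is arbitrary, and the agents share a clock. The law may even be designed for one known network. It is *anonymous*, in that all agents use the same $f$ and $g$. If agents may tune their parameters independently, as in [2], the law must work in particular when they all tune them by the same rule. Our lower bounds then apply to that choice.

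### 3.2. Standing Assumptions

**Assumption 1 (Continuity).** For each number of received messages, the maps $f(t,\cdot)$ and $g(t,\cdot)$ have, on each compact set, a modulus of continuity independent of $t$.

The *nominal solution* is the undisturbed solution with $z^0=0$.

**Assumption 2 (Steady state).** There is an integer $\tau\ge1$ such that, for every $M$, the nominal solution is bounded and the limits
$$W_i(M):=\lim_{k\to\infty}\big(w_i^{k\tau},\dots,w_i^{k\tau+\tau-1}\big)\in\mathbb R^{r},\qquad r:=m\tau, \tag{3}$$
exist along it.

Thus $r$ counts the numbers an agent broadcasts per period. If the messages converge, we can take $r=m$. Other initial states may lead to other steady states.

### 3.3. Stability and Convergence Notions

The following notions refer to a given network.

**Definition 1.** A law is *exact* if its estimates converge to $M^\star$ globally and uniformly. That is, for every $M$, every bounded set $Z$ of states and every $\eta>0$, there is $T$ such that, for all $t_0$, every solution with $z^{t_0}\in Z$ satisfies $\max_i|x_i^t-M^\star|\le\eta$ for $t\ge t_0+T$.

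**Definition 2.** A law has a *stable steady state* if $W=(W_i)_{i\in\mathcal N}$ is continuous on $[0,1]^N$.

Definition 2 retains only stability with respect to the data. Its relation to asymptotic stability is discussed in Section 4.2. The next definition is a quantitative counterpart of these two.

**Definition 3.** A law has *error $\varepsilon$ at sensitivity $\kappa$* if there are $\Lambda,\gamma\ge0$ with $\Lambda\gamma\le\kappa$ such that $W$ is $\Lambda$-Lipschitz and, for every $M$, every solution with bounded disturbances satisfies
$$\limsup_{t\to\infty}\max_i|x_i^t-M^\star|\le\varepsilon+\gamma\limsup_{t\to\infty}|e^t|. \tag{4}$$

Multiplying all messages by a positive constant multiplies $\Lambda$ and divides $\gamma$ by that constant. Only their product is therefore meaningful.

### 3.4. The Update Laws

Two laws provide the upper bounds.

*The relaxed cascade.* Fix $\alpha\in(0,1]$. Agent $i$ stores $y_{i,1},\dots,y_{i,r}$, and we set $y_{i,0}:=M_i$ and $x_i:=y_{i,r}$. Split $\{1,\dots,r\}$ into $\tau$ blocks of size $m$, which are active in turn, one per step. For each active $\ell$,
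$$y_{i,\ell}^{t+1}=\min_{j\in[i]}\big[(1-\alpha)y^t_{j,\ell}+\alpha y^t_{j,\ell-1}\big], \tag{5}$$
where the bracket is the number broadcast by $j$. Inactive variables do not change. For $\alpha=\tau=1$, this is the cascade of [3].

*The doubling law for directed rings.* Fix $L\ge1$ and let $\omega_\ell:=2^{\ell-1}$. The state is $(a,v_0,\dots,v_L,c_1,\dots,c_L)$, all of it is transmitted, and the estimate is $v_L$. Primes denote values received from the predecessor. Agent $i$ computes its new state by setting $a=M_i$ and $v_0=\min\{M_i,a'\}$, and then, for $\ell=1,\dots,L$,
$$\begin{aligned}
\delta_\ell&=(v_{\ell-1}-v'_\ell)_+,\\
c_\ell&=\Pi_{[0,\,\omega_\ell\delta_\ell]}\big[c'_\ell+(\omega_\ell+1)(v_{\ell-1}-v'_{\ell-1})_+-\delta_\ell\big],\\
v_\ell&=v_{\ell-1}-\min\{\delta_\ell,c_\ell\}.
\end{aligned} \tag{6}$$
The variable $c_\ell$ acts as a credit. Stage $\ell$ spends it to hold a value below the output of stage $\ell-1$, and earns it only when that output rises.

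## 4. Convergence Results

### 4.1. Main Result

**Theorem 1.** *Consider laws of the form (2) satisfying Assumptions 1 and 2, and let $D\ge2$. The following claims hold.*

1. *There is a network $\mathcal G_D$, with $2^D+2D$ agents and diameter at most $D$, on which no law with $r<D$ is exact and has a stable steady state.*

2. *If a law with $r<D$ has error $\varepsilon$ at sensitivity $\kappa$ on $\mathcal G_D$, then*
$$\varepsilon\ge\frac{1}{2(\kappa+2)^r}. \tag{7}$$

3. *Let $m,\tau\ge1$, $\kappa\ge r$ and $\alpha=r/\kappa$. On every network of diameter at most $D$, the law (5) has a globally uniformly exponentially stable equilibrium and a stable steady state. At sensitivity $\kappa$ it has error*
$$\varepsilon=\binom{D-1}{r}\Big(\frac r\kappa\Big)^r. \tag{8}$$
*If $r\ge D$, this error is zero and the law is exact.*

4. *For every $d\ge1$, the conclusions of Claims 1 and 2 hold for all laws with $r\le d$ on a suitable undirected network of diameter at most $2d+3$, and on the directed ring with $2\cdot3^d$ agents.*

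5. *Let $N\ge2$ and $L=\lceil\log_2N\rceil$. On every directed ring with at most $N$ agents, the law (6), for which $r=2L+2$, is exact and has a stable steady state. Every solution reaches the same globally asymptotically stable equilibrium within $O(N\log N)$ steps.*

The proof is given in Section 6.

### 4.2. Remarks on the Result

Claims 1 and 3 give the threshold $r=D$. Message size and period enter only through their product, so time sharing cannot reduce the total. Private variables cannot reduce it either. This covers adaptive choices of the excitation in [2], as long as they satisfy Assumptions 1 and 2 and keep the steady state stable.

Claims 2 and 3 describe what happens below the threshold: each transmitted number buys one power of $\kappa$. By Claim 4, no fixed $r$ gives exactness and a stable steady state on all undirected networks, or on all directed rings.

For time-invariant laws, the obstruction can be stated in familiar terms.

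**Corollary 1.** *Let a continuous time-invariant law with $m<D$ run on $\mathcal G_D$. Suppose that, for every $M$, the estimates converge to $M^\star$ from every initial state. Then:*

1. *If the nominal solution converges for every $M$, the limit of its messages is discontinuous in $M$. In particular, the messages do not converge uniformly in $M$.*
2. *For some $M$, the system has no globally asymptotically stable equilibrium.*

*The same holds on the networks of Claim 4 when $m\le d$.*

The corollary is proved in Appendix B.

**Remark 1 (Error and convergence rate).** Consider a time-invariant law on $\mathcal G_D$ whose message consists of $m<D$ components of the state. Let $f$ be $B$-Lipschitz in the datum and in the received messages. Suppose that any two solutions with the same data satisfy $|z^t-\tilde z^t|\le C(1-1/T)^t|z^0-\tilde z^0|$, with $C,T\ge1$ independent of the data. Summing the effects of one-step perturbations gives $\Lambda,\gamma\le BCT$. By (7), the worst steady-state error is at least $\frac12\big((BCT)^2+2\big)^{-m}$. For fixed $B$ and $C$, it can thus decay only polynomially in the time constant $T$.

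**Remark 2 (The average is easier).** On a connected undirected network, the proportional-integral estimator of [15], discretized with a small step, computes the average exactly from any initial state. It broadcasts two numbers, and its nominal steady state is linear in the data. Claim 4 shows that the minimum has no such solution with any fixed message size.

## 5. Concluding Remarks

For anonymous continuous laws with a stable steady state, the compromise observed in [2] is a property of minimum sharing itself. Exactness costs $D$ numbers in the worst case, and $r<D$ numbers leave an error of order $\kappa^{-r}$.

The theorem does not exclude small exact laws that use identifiers, whose messages never settle, or whose auxiliary variables jump at ties. In particular, we do not know whether Corollary 1 extends from equilibria to arbitrary compact attractors. Two quantitative questions also remain. On undirected networks, the threshold lies between $\lfloor(D-1)/2\rfloor$ and $D$. On general strongly connected networks with at most $N$ agents, it lies between $\Omega(\log N)$ and $N-1$.

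## 6. Proof of Theorem 1

The lower bounds rest on a mirror argument. Suppose that a network has two symmetric halves, each of which hears the other only through one vertex. If these two vertices send the same messages, neither half can distinguish the other from a copy of itself. We use the Borsuk–Ulam theorem to find data for which this happens although the halves have different minima.

### 6.1. Towers and Mirror Solutions

**Lemma 1 (Lifting; cf. [8, 9]).** *Let $\pi:G\to H$ be a fibration. If $z$ is a solution on $H$ with data $M$, then $z\circ\pi:=(z_{\pi(p)})_p$ is a solution on $G$ with data $M\circ\pi$ and disturbances of the same norm.*

*Proof.* Give matched links the same disturbance. The arguments of $f$ at $p$ and at $\pi(p)$ then coincide. ∎

Nominal solutions lift to nominal solutions. Since $\pi$ is onto, lifting also preserves norms and the minimum of the data. Hence Assumption 2 and the properties in Definitions 1–3 pass from $G$ to $H$, with the same constants.

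**Definition 4.** A *tower of height $d$* for a network $\mathcal G$ is a chain of fibrations
$$\mathcal G\to G_d\to\dots\to G_0$$
together with, for each $j$:

- an involutive automorphism $p\mapsto\bar p$ of $G_j$;
- a function $\chi_j:G_j\to\{\pm1\}$ with $\chi_j(\bar p)=-\chi_j(p)$;
- a vertex $h_j$ with $\chi_j(h_j)=1$.

We call $h_j$ and $\bar h_j$ the *hubs*, and the set $\{\chi_j=s\}$ the *side $s$*. We require the following.

**(T1)** Every link between the two sides of $G_j$ starts at a hub.

**(T2)** For $j\ge1$, the fibration $G_j\to G_{j-1}$ commutes with the involutions, sends $h_j$ to $h_{j-1}$, and maps each side of $G_j$ onto the whole of $G_{j-1}$.

**Lemma 2.** *For every $d\ge1$, each of the following has a tower of height $d$:*

*(i) a network with $2^{d+1}+2(d+1)$ agents and diameter at most $d+1$;*

*(ii) an undirected network of diameter at most $2d+3$;*

*(iii) the directed ring with $2\cdot3^d$ agents.*

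The constructions are in Appendix A. We let $\mathcal G_D$ be the network (i) with $d=D-1$.

**Lemma 3 (Mirror).** *Let $z$ be the nominal solution on $G_J$ with data $M$, and let $s\in\{\pm1\}$. Define $\rho(p):=p$ on side $s$ and $\rho(p):=\bar p$ on the other side. Then $z\circ\rho$ is a solution with data $M\circ\rho$ and disturbances satisfying*
$$|e^t|\le\big|w^t_{h_J}-w^t_{\bar h_J}\big|, \tag{9}$$
*where the messages on the right are those of $z$.*

*Proof.* A vertex of side $s$ keeps its datum, its state, and the messages it receives from side $s$. By (T1), its remaining links come from the opposite hub. In $z\circ\rho$, that hub sends the message of the hub of side $s$. A disturbance equal to the difference of the two hub messages restores the original input, so (2) holds on side $s$. Both $z\circ\rho$ and $M\circ\rho$ are invariant under the involution. Copying the disturbances by symmetry therefore gives (2) on the other side. ∎

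From here to the end of Section 6.3, let the law run on any network with a tower of height $d\ge r$. Composing the upper fibrations, we may assume $d=r$.

Regard $\chi_0,\dots,\chi_r$ as functions on $G_r$ through the fibrations. On the ball $\Theta:=\{\theta\in\mathbb R^{r+1}:\sum_j|\theta_j|\le\frac12\}$, define
$$M(\theta):=\frac12+\sum_{j=0}^r\theta_j\chi_j,\qquad \Delta(\theta):=W_{h_r}(M(\theta))-W_{\bar h_r}(M(\theta))\in\mathbb R^r. \tag{10}$$
These data lie in $[0,1]$ and satisfy $M(-\theta)_p=M(\theta)_{\bar p}$. Lemma 1, applied to the involution, shows that $\Delta$ is odd. If $W$ is continuous, the Borsuk–Ulam theorem therefore gives $\theta^\ast$ with
$$\sum_{j=0}^r|\theta_j^\ast|=\frac12,\qquad \Delta(\theta^\ast)=0. \tag{11}$$

Next, let $\theta\in\Theta$ satisfy $\theta_j=0$ for all $j>J$. Then $M(\theta)$ is lifted from data $M$ on $G_J$. By Lemma 1 and (T2), $\Delta(\theta)$ is the difference between the steady-state messages of the two hubs of $G_J$.

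Let $S$ be the set of values of $\frac12+\sum_{j<J}\theta_j\chi_j$. By (T2), this function takes every value of $S$ on each side of $G_J$; for $J=0$ this is trivial. Choose $s$ with $s\theta_J=|\theta_J|$. The data on side $s$ then form the set $S+|\theta_J|$, and those on the other side form $S-|\theta_J|$. The mirror solution of Lemma 3 thus satisfies
$$\min(M\circ\rho)=\min M+2|\theta_J|,\qquad \limsup_{t\to\infty}|e^t|\le|\Delta(\theta)|. \tag{12}$$

### 6.2. Proof of Claim 1

Suppose that the law is exact and has a stable steady state. Take $\theta^\ast$ from (11), and let $J$ be the largest index with $\theta_J^\ast\ne0$. Let $M$ and $z$ be the corresponding data and nominal solution on $G_J$, and let $\hat z:=z\circ\rho$ be the mirror solution in (12).

The solution $\hat z$ is bounded by Assumption 2, and its disturbances tend to zero. Its estimates are estimates of $z$, so they tend to $\min M$.

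Apply Definition 1 to the data $M\circ\rho$, the bounded set $\{\hat z^t:t\ge0\}$ and $\eta=|\theta_J^\ast|$. This gives a time $T$. For each $t_0$, let $\zeta$ be the undisturbed solution with these data and $\zeta^{t_0}=\hat z^{t_0}$. By (12), all estimates in $\zeta^{t_0+T}$ are at least $\min M+|\theta_J^\ast|$.

The states and messages of $\hat z$ are bounded, and its disturbances vanish. Assumption 1 and induction on $k=0,\dots,T$ therefore give
$$\big|\zeta^{t_0+k}-\hat z^{t_0+k}\big|\to0\qquad\text{as }t_0\to\infty.$$
Hence the estimates in $\zeta^{t_0+T}$ tend to $\min M$, a contradiction.

### 6.3. Proof of Claim 2

Since $W$ is Lipschitz, (11) holds for some $\theta^\ast$. Put $\sigma_J:=\sum_{j>J}|\theta_j^\ast|$, so that $\sigma_r=0$ and $\sigma_{-1}=\frac12$.

Fix $J\in\{0,\dots,r\}$, and obtain $\theta$ from $\theta^\ast$ by setting the entries of index greater than $J$ to zero. Then $|M(\theta)-M(\theta^\ast)|\le\sigma_J$, and so $|\Delta(\theta)|\le2\Lambda\sigma_J$.

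Consider the estimate of a vertex on side $s$ of $G_J$. It is the same signal in the nominal solution and in the mirror solution. By (4) for the former, it is asymptotically within $\varepsilon$ of $\min M$. By (4) and (12) for the latter, it is asymptotically within $\varepsilon+2\kappa\sigma_J$ of $\min M+2|\theta_J^\ast|$. It follows that $|\theta_J^\ast|\le\varepsilon+\kappa\sigma_J$, that is,
$$\sigma_{J-1}\le(1+\kappa)\sigma_J+\varepsilon.$$
Iterating from $J=r$ down to $J=0$ yields
$$\frac12\le\varepsilon\sum_{k=0}^r(1+\kappa)^k\le\varepsilon(2+\kappa)^r,$$
which is (7).

### 6.4. Proof of Claim 3

Write $y_\ell:=(y_{i,\ell})_i$. For fixed $y_{\ell-1}$, the right side of (5) is a contraction in $y_\ell$ with factor $1-\alpha$. Starting from $\bar y_0=M$, we obtain recursively a unique equilibrium $\bar y_1,\dots,\bar y_r$.

Let $Y_\ell^t:=|y_\ell^t-\bar y_\ell|$, so that $Y_0^t=0$. When $\ell$ is active,
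$$Y_\ell^{t+1}\le(1-\alpha)Y_\ell^t+\alpha Y_{\ell-1}^t+|e^t|,$$
and otherwise $Y_\ell$ does not change. Over one period, this linear comparison system has a triangular transition matrix with diagonal entries $1-\alpha$. This proves global uniform exponential stability.

The same inequality gives $\limsup Y_\ell^t\le\limsup Y_{\ell-1}^t+\alpha^{-1}\limsup|e^t|$, so we may take $\gamma=r/\alpha=\kappa$. Comparing the equilibria for data $M$ and $M'$ in the same way gives
$$|\bar y_\ell-\bar y_\ell'|\le|\bar y_{\ell-1}-\bar y'_{\ell-1}|\le\dots\le|M-M'|.$$
The messages are convex combinations of these variables, so we may take $\Lambda=1$.

It remains to bound the error at equilibrium. By (5), $\min\bar y_\ell\ge(1-\alpha)\min\bar y_\ell+\alpha\min\bar y_{\ell-1}$. Hence all entries of $\bar y_\ell$ are at least $M^\star$.

Take a path $i_0,i_1,\dots$ of at most $D$ links from a minimizer to a given agent, and set $E_\ell(k):=\bar y_{i_k,\ell}-M^\star\ge0$. Choosing $j=i=i_0$ in (5) gives $E_\ell(0)\le E_{\ell-1}(0)$, so $E_\ell(0)=0$ for every $\ell$. Choosing $i=i_k$ and $j=i_{k-1}$ gives
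$$E_\ell(k)\le E_\ell(k-1)+\alpha E_{\ell-1}(k-1),\qquad k,\ell\ge1.$$
Thus $E_\ell(1)=0$ for $\ell\ge1$, while $E_0(k)\le1$. By Pascal's rule, $E_\ell(k)\le\binom{k-1}{\ell}\alpha^\ell$ for all $k\ge1$. This proves (8). If $r\ge D$, the error is zero, and uniform exponential stability gives exactness.

### 6.5. Proof of Claim 4

Sections 6.2 and 6.3 use only the existence of a tower of height at least $r$. The claim follows from parts (ii) and (iii) of Lemma 2.

### 6.6. Proof of Claim 5

Under (6), an agent's new state depends only on its datum and on its predecessor's state. Fix $i$ and $t_0$, and follow the state of agent $i+k$ at time $t_0+k$ as a sequence in $k$. Call $k$ *marked* if $M_{i+k}=M^\star$. Any $N$ consecutive indices include a marked one.

We show by induction on $\ell$ that there is $k_\ell$, depending only on $N$ and $\ell$, such that for all $k\ge k_\ell$:

- the variables of stages $0,\dots,\ell$ at index $k$ do not depend on the initial state;
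- $v_\ell(k)\ge M^\star$;
- if $k$ is marked, then $v_\ell=M^\star$ on $\{k,\dots,k+2^\ell\}$.

For $\ell=0$ take $k_0=2$, since then $a(k)=M_{i+k}$ and $v_0(k)=\min\{M_{i+k},M_{i+k-1}\}$.

Let $\ell\ge1$. Write $u:=v_{\ell-1}$, and drop the index $\ell$ from $v,c,\delta,\omega$. Fix a marked $k\ge k_{\ell-1}$, so that $u=M^\star$ on $\{k,\dots,k+\omega\}$.

*The stage forgets its past.* We claim that
$$c(k+s)\le(\omega-s)\,\delta(k+s),\qquad s=0,\dots,\omega. \tag{13}$$
For $s=0$, this follows from the projection in (6). Suppose it holds for some $s<\omega$. Since $u$ does not change,
$$\delta(k+s+1)=u(k+s)-v(k+s)=\min\{\delta(k+s),c(k+s)\}.$$
Whichever term attains the minimum, $c(k+s)\le(\omega-s)\,\delta(k+s+1)$, because $\omega-s\ge1$. By (6), $c(k+s+1)\le\big(c(k+s)-\delta(k+s+1)\big)_+$. This proves (13) for $s+1$.

Taking $s=\omega$ shows that $(v,c)=(M^\star,0)$ at $k':=k+\omega$, whatever the initial state. Moreover, (6) gives $v(j)\ge\min\{u(j),v(j-1)\}$, so $v\ge M^\star$ from $k'$ on. The first two properties therefore hold with $k_\ell:=k_{\ell-1}+N+\omega$.

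*The stage holds the minimum.* Put $b_s:=u(k'+s)-M^\star\ge0$. We claim that
$$v(k'+s)=M^\star,\qquad c(k'+s)\ge(\omega+1-s)\,b_s,\qquad s=0,\dots,\omega. \tag{14}$$
This holds for $s=0$, as $b_0=0$. Suppose it holds for some $s<\omega$. Then $\delta(k'+s+1)=b_{s+1}$, and
$$c(k'+s)+(\omega+1)(b_{s+1}-b_s)_+\ge(\omega+1-s)\,b_{s+1}.$$
By (6), $c(k'+s+1)\ge(\omega-s)\,b_{s+1}\ge b_{s+1}$, and hence $v(k'+s+1)=M^\star$. This proves (14).

If the marked index satisfies $k\ge k_\ell$, then also $M^\star\le v\le u=M^\star$ on $\{k,\dots,k+\omega\}$. Together with (14), this gives $v=M^\star$ on $\{k,\dots,k+2\omega\}$ and completes the induction.

Since $2^L\ge N$, we have $v_L(k)=M^\star$ for all $k\ge T:=k_L+N=O(N\log N)$. Let $F_M$ be the one-step map of the ring. We have shown that $F_M^T$ is constant, with some value $\bar z(M)$. Then $F_M(\bar z)=F_M^T(F_M(0))=\bar z$, so $\bar z$ is an equilibrium, reached from every state within $T$ steps. Finally, $F_M(z)$ is continuous in $(M,z)$. Hence this equilibrium is Lyapunov stable, and $\bar z(M)=F_M^T(0)$ is continuous in $M$. ∎

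## Appendix A. Proof of Lemma 2

*The towers for (i) and (ii).* Let $K:=d+1$. The vertices of $G_j$ are the sign vectors $p=(p_0,\dots,p_j)\in\{\pm1\}^{j+1}$. Set
$$\bar p:=-p,\qquad \chi_j(p):=p_j,\qquad h_j:=(1,\dots,1),$$
and let $\pi:G_j\to G_{j-1}$ delete the last entry.

Let $\nu(p)$ be the largest $\ell$ with $p_0=\dots=p_\ell$. Let $p^{(\ell)}$ be $p$ with its first $\ell$ entries negated. The *children* of $p$ are $p^{(1)},\dots,p^{(\nu(p))}$, and its *parent* is $p^\uparrow:=p^{(\nu(p)+1)}$.

The parent of a hub is the other hub, and no hub is a child. Every other vertex is a child of its parent and of no other vertex. Its parent lies on the same side, has a larger value of $\nu$, and has one sign change fewer. Thus each side is a tree of depth at most $j$, rooted at its hub.

The links entering $p$ are the following.

- In both cases, one link from each child.
- In case (i), $K-\nu(p)$ links from $\beta(p):=-p_0h_j$, and $K$ links from $p_0h_j$.
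- In case (ii), $K-\nu(p)$ links from $\beta(p):=p^\uparrow$, and $2(Q-1)$ loops, where $Q:=3\cdot K!$.

Negation is an automorphism, and (T1) holds. We check that $\pi$ is a fibration. In both cases, $\pi(\beta(p))=\beta(\pi(p))$ and $\pi(p_0h_j)=p_0h_{j-1}$.

If $p$ is not a hub, then $\nu(\pi(p))=\nu(p)$, and the children of $p$ project to those of $\pi(p)$. So the links match.

If $p$ is a hub, then $\nu(p)=j$ and $\nu(\pi(p))=j-1$. Thus $p$ has one more child than $\pi(p)$, and one fewer link of type $\beta$. The extra child $p^{(j)}$ projects to $-\pi(p)=\beta(\pi(p))$, so the links match again.

Property (T2) is immediate. It remains to construct networks, without loops or parallel links, that fiber over $G_d$.

*The network (i).* Replace each hub of $G_d$ by $K+1$ copies, and keep every other vertex. This gives $2^{d+1}+2K$ agents. Each agent listens to the children of its vertex. For each hub, it also listens to as many distinct copies, other than itself, as $G_d$ prescribes links from that hub. This number lies between $1$ and $K$, so the choice is possible. Identifying the copies is a fibration onto $G_d$.

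An agent that is not a hub copy reaches all copies of its side's hub within $d$ links, by passing from child to parent. A hub copy reaches all other copies of the same hub in one link, because hubs have $K$ loops. Every agent listens to at least one copy of each hub. Hence the diameter is at most $d+1$.

*The network (ii).* Replace each vertex $p$ of $G_d$ by a class of $n_p$ agents. Let $n_p:=Q^2$ for the hubs, and $n_p:=n_{p^\uparrow}/(K-\nu(p))$ otherwise. Along the path to a hub, the divisors $K-\nu$ are distinct elements of $\{1,\dots,K\}$. Hence $n_p$ is an integer and $n_p\ge Q^2/K!=3Q$. Add undirected edges as follows.

- For each $p$ that is not a hub, split the class of $p^\uparrow$ into $n_p$ groups of size $K-\nu(p)$. Join each agent of class $p$ to all members of its own group.
- Join the two hub classes by a perfect matching. This gives the prescribed $K-d=1$ link.
- Arrange each hub class as a $Q\times Q$ array, and join agents in the same row or column. This graph has degree $2(Q-1)$ and diameter $2$.
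- Arrange every other class on a circle, and join each agent to the $Q-1$ nearest agents on either side.

Identifying each class to a point is a fibration onto $G_d$. Every agent is within distance $d$ of a hub class, and any two agents in hub classes are within distance $3$. Hence the diameter is at most $2d+3$.

*The ring (iii).* Let $G_j$ be the directed ring on $\mathbb Z/(2\cdot3^j)\mathbb Z$, and let $\mathcal G=G_d$. The reduction maps are fibrations. Put $\bar p:=p+3^j$ and $h_j:=0$, and let side $1$ be $\{1-3^j,\dots,0\}$. The two links between the sides start at $0$ and $3^j$, which gives (T1).

Reduction commutes with the involutions, because $3^j\equiv3^{j-1}\pmod{2\cdot3^{j-1}}$. Each side consists of $3^j\ge2\cdot3^{j-1}$ consecutive residues, so it maps onto $G_{j-1}$. This gives (T2). ∎

## Appendix B. Proof of Corollary 1

*Part 1.* Assumptions 1 and 2 hold with $\tau=1$. Suppose that $W$ is continuous, and take $\theta^\ast$, $J$ and $M$ as in Section 6.2. The nominal solution on $G_J$ converges to an equilibrium $\bar z$ whose estimates equal $\min M$ and whose two hub messages coincide. Passing to the limit in Lemma 3, $\bar z\circ\rho$ is an undisturbed equilibrium for the data $M\circ\rho$. By (12), its estimates differ from the minimum of these data. Its lift to the network contradicts the hypothesis.

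Hence $W$ is discontinuous. The nominal messages at each fixed time are continuous in $M$, so they cannot converge uniformly.

*Part 2.* Suppose that, for every $M$, the one-step map $F_M$ has a globally asymptotically stable equilibrium $\bar z(M)$. By Part 1, it suffices to show that $\bar z$ is continuous.

Fix $M_0$ and $\eta>0$, and let $B_a$ be the closed ball of radius $a$ about $\bar z(M_0)$. By stability, there is $a>0$ with $F_{M_0}^t(B_a)\subset B_\eta$ for all $t$. For a continuous map, attraction to an asymptotically stable equilibrium is uniform on compact subsets of its basin [16, Chapter 7]. Thus $F_{M_0}^T(B_a)\subset B_{a/2}$ for some $T\ge1$.

For $M$ close to $M_0$, continuity gives $F_M^T(B_a)\subset B_a$ and $F_M^t(B_a)\subset B_{2\eta}$ for $t\le T$. The solution of $F_M$ starting at $\bar z(M_0)$ therefore stays in $B_{2\eta}$, and so does its limit $\bar z(M)$. ∎
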